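# Sharp Trade-Offs Between Tightness and Compactness in Locally Ideal Formulations for the UC Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Unit commitment (UC) formulations are commonly tightened by convexifying each unit over a few consecutive periods. This paper determines how much that achieves over the whole horizon. For every unit, a formulation that is locally ideal on windows of $M$ periods lies in the convex hull of the same unit with its normalized ramp limits raised by $1/M$. Its cost gap per period is $O(1/M)$ for linear costs and $O(1/M^2)$ for strictly convex quadratic costs. For every unit that needs more than three periods to cross its operating range in either direction, these rates are optimal among all formulations whose constraints each involve the outputs of at most $M$ periods, whatever state variables are added. For the same units, the best linear formulation with one power variable and $\nu$ rows per period has gap $\Theta(1/\log\nu)$. In the worst case over units, ramp accuracy $\varepsilon$ takes $2^{(1+o(1))/\varepsilon}$ rows per period, and sliding windows attain this exponent.

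## NOMENCLATURE

Operators:

- $[h,k]$: the periods $h,\dots,k$.
- $[\cdot]^+$: $\max(0,\cdot)$.

Constants:

- $N,T,M$: number of units, number of periods, and window length, with $2\le M\le T$.
- $\underline P,\overline P$: minimum and maximum output.
- $L,\ell\ge1$: minimum up and down times.
- $a,b>0$: ramp-up and ramp-down limits, divided by $\overline P-\underline P$.
- $\sigma,\delta\in[0,1]$: startup and shutdown limits above $\underline P$, divided by $\overline P-\underline P$.
- $r$: ramp time $\lceil 1/\min(a,b)\rceil$.

Variables:

- $u_t,s_t,d_t$: on/off, startup and shutdown indicators.
- $x_t$: normalized output $(P_t-u_t\underline P)/(\overline P-\underline P)$.
- $z_t$: epigraph variable for $x_t^2$.
- $o_{hk}$: indicator that the unit is online throughout $[h,k]$.

## I. INTRODUCTION

The UC problem is usually solved as a mixed integer linear or quadratic program (MILP or MIQP). Solution times depend on the tightness of the continuous relaxation and on the compactness of the model, and these two goals compete.

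Much of the progress has come from convexifying a part of the single-unit problem. Hulls are known for minimum up/down times [2], for these together with generation limits [3], for two-period ramping [4], and for three periods [5]. Yang, Li, Xu, Zhang and Fang [1] made the process systematic. They add state variables for the on/off patterns in a three-period window and bound each expression in the outputs pattern by pattern. They report that their result for generation limits extends to the whole horizon, whereas their result with ramping does not. The method was carried to longer windows in [6].

Recent work [7], [8] gives further two-period hulls and valid inequalities, and again stresses the balance between tightness and size. Full-horizon descriptions are stated in [9] for one-sided ramping and for two special cases with $a=b=1$ or $a=b=1/2$. Exact formulations of size $O(T^3)$ exist [10], [11], but they copy the power variables for every possible online interval. Window inequalities are therefore used as a substitute for the hull, for instance in convex hull pricing [12].

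These works do not determine how close windows come to the hull, or whether other state variables could do better. Exponential families of facets [4] do not settle the second question, because new state variables can collapse such a family. This happened for minimum up/down times [13], [2].

This paper makes three contributions.

1) We prove that local ideality gives global tightness, uniformly in the horizon and for all unit parameters. Quadratic costs improve the rate from $1/M$ to $1/M^2$. The guarantee extends to multi-unit systems.

2) We prove matching lower bounds that allow arbitrary state variables and constraints on nonconsecutive periods. They apply to every unit with $a,b<1/3$.

3) We determine the optimal trade-off between tightness and the number of rows, including the exact exponent in the worst case over units.

Several ideas are borrowed. Window approximations were studied for lot sizing in [14]. Our uniform averaging resembles Baker's shifting technique [15], and our sine weights are suggested by the IMS localization formula [16]. The lower bounds use the cropped cube [17] and hiding sets [18]. Sparse closures of general polytopes were studied in [19].

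Section II defines the problem and the measures of tightness. Section III builds the window model and proves the upper bounds. Section IV proves the lower bounds, with one proof in the Appendix. Section V concludes.

## II. UC PROBLEM AND ITS FORMULATIONS

### A. System constraints

In the normalized variables of [1], the problem is

$$\min\ \sum_{i=1}^N\sum_{t=1}^T\big(\alpha_iu_{i,t}+\beta_ix_{i,t}+\gamma_iz_{i,t}+C_{{\rm start},i}\,s_{i,t}\big),\qquad\gamma_i\ge0,$$

subject to the constraints of each unit and to the load and reserve constraints

$$\sum_i\big[(\overline P_i-\underline P_i)x_{i,t}+\underline P_iu_{i,t}\big]=P_{{\rm D},t},\qquad \sum_i\overline P_iu_{i,t}\ge P_{{\rm D},t}+R_t.\tag{1}$$

### B. Constraints of a single unit

We drop the index $i$. As in the theorems of [1], the history before period 1 is ignored, and $s_t=d_t=0$ for $t\le1$. A binary schedule is feasible when it satisfies the inequalities of [2]:

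$$\sum_{j=t-L+1}^{t}s_j\le u_t,\qquad \sum_{j=t-\ell+1}^{t}d_j\le1-u_t.\tag{2}$$

A *run* is a maximal online interval. Thus (2) says that runs containing neither 1 nor $T$ have length at least $L$, and that consecutive runs are separated by at least $\ell$ offline periods.

For intervals $J=[h,k]\subseteq W$, let $\mathcal P^W_J$ be the set of $p\in[0,1]^J$ with

$$-b\le p_t-p_{t-1}\le a\ \ (h<t\le k),\qquad p_h\le\sigma\ \text{ if }h>\min W,\qquad p_k\le\delta\ \text{ if }k<\max W.$$

A *dispatch* of a run $I$ is a point of $\mathcal P^{[1,T]}_I$, extended by zero outside $I$. A *feasible point* consists of a feasible schedule, an output $x$ made of one dispatch per run, and any $z$ with $z_t\ge x_t^2$.

### C. Formulations and their tightness

A *state variable* is any real function of the schedule. In this paper a *formulation* has variables $(x,z,y)$, where $y$ is any list of state variables that includes $u,s,d$. Its constraints are convex and hold at every feasible point. We identify a formulation with its continuous relaxation.

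A formulation is *$M$-sparse* if each constraint involves $(x_t,z_t)$ for at most $M$ periods, not necessarily consecutive. A constraint may use all of $y$, and may be defined through auxiliary variables private to it. A formulation is *linear* if it omits $z$ and consists of linear inequalities, called rows.

We use two measures of tightness.

*1) Ramp accuracy.* Let $\mathcal H(\varepsilon)$ be the convex hull of the feasible $(x,u,s,d)$ after each of $a,b,\sigma,\delta$ is raised by $\varepsilon$. The bounds $0\le x_t\le1$ and the times $L,\ell$ stay unchanged. A formulation is *$\varepsilon$-tight* if its projection lies in $\mathcal H(\varepsilon)$.

*2) Cost gap.* Consider the objectives

$$\sum_t(c_tx_t+\gamma z_t)+g(u,s,d),\qquad |c_t|\le B,\quad g\text{ linear}.\tag{3}$$

These arise when (1) is priced out. The *gap* $\Gamma(B,\gamma)$ is the supremum over (3) of the integer optimum minus the relaxation optimum, divided by $T$. A bound with $\gamma$ in the denominator is read as $+\infty$ when $\gamma=0$.

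## III. METHODOLOGY FOR MODELING IN M PERIODS

### A. State variables and logical constraints

We use the variables $o_{hk}$, also written $o_J$, for intervals $J=[h,k]$ of length at most $M$. They include the classical variables through

$$u_t=o_{tt},\qquad s_t=u_t-o_{t-1,t},\qquad d_t=u_{t-1}-o_{t-1,t}.$$

For $M=3$ this is the variable space of [1].

The *windows* are $W_j=[j+1,j+M]\cap[1,T]$ for $1-M\le j\le T-1$. For $J=[h,k]\subseteq W$, define

$$\tau^W_J=o_{hk}-o_{h-1,k}-o_{h,k+1}+o_{h-1,k+1},$$

omitting terms whose interval is not contained in $W$. Telescoping gives

$$o_J=\sum_{J\subseteq J'\subseteq W}\tau^W_{J'}.\tag{4}$$

On a binary schedule, $\tau^W_J$ indicates that some run meets $W$ exactly in $J$. These are the interval indicators of [6]. For each window we impose

$$\tau^W_J\ge0,\qquad \tau^W_J=0\ \text{ if }|J|<L\text{ and }J\text{ contains neither end of }W.\tag{5}$$

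**Lemma 1**: If $o$ satisfies (2) and (5), then it is the mean state vector of a random feasible schedule.

*Proof.* For an interval $[h,k]$, write $A=o_{h+1,k}$, $A'=o_{h,k-1}$ and $A''=o_{h+1,k-1}$. By (4) and (5), every interval of length at most $M$ satisfies

- (i) $o_{hk}\ge0$;
- (ii) $o_{hk}\le\min(A,A')$ if $k>h$;
- (iii) $o_{hk}\ge A+A'-A''$ if $k>h+1$, with equality if $k-h\le L$.

Extend $o$ to longer intervals in order of increasing length. Put $o_{hk}=A+A'-A''$ if $k-h\le L$, and $o_{hk}=\min(A,A')$ otherwise. Since $A''\ge\max(A,A')$, properties (ii) and (iii) persist. Property (i) is clear in the second case. In the first case, induction on the equality in (iii) gives

$$o_{hk}=u_k-\sum_{j=h+1}^ks_j\qquad(k-h\le L),\tag{6}$$

which is nonnegative by (2).

Put $\lambda_I=\tau^{[1,T]}_I$. By (i)–(iii), $\lambda\ge0$, and $\lambda_I=0$ if $I$ violates the minimum up time. By (4), the second inequality of (2) reads

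$$\sum_{[h,k]:\ h\le t\le k+\ell}\lambda_{[h,k]}\le1\qquad(1\le t\le T).$$

Each column of this system has consecutive ones, so the matrix is totally unimodular, as used in [6], [10]. Hence $\lambda$ is a convex combination of binary solutions supported where $\lambda>0$. Each such solution is the set of runs of a feasible schedule. Equation (4) gives the required means. ∎

### B. The M-period locally ideal model

For each window $W$, require that there exist $p^{W,J}\in\mathcal P^W_J$ with

$$x_t=\sum_{J\ni t}\tau^W_J\,p^{W,J}_t,\qquad z_t\ge\sum_{J\ni t}\tau^W_J\,\big(p^{W,J}_t\big)^2\qquad(t\in W).\tag{7}$$

This constraint is convex. In the variables $\tau^W_Jp^{W,J}$, it is the interval formulation of [10], [11] applied to one window, and it has a second-order cone representation of size $O(M^3)$.

We call (2), (5), (7) the model **M-HD**. It is $M$-sparse. Any formulation that contains (2) and is ideal on every window in the variables $(x,z,o)$ implies it.

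### C. From local to global tightness

Different windows may explain the same fractional point by different dispatches. Both theorems below reconcile these explanations by averaging.

Fix a point of M-HD and take the random schedule of Lemma 1. Let $\lambda_I$ be the probability that $I$ is a run. Then $\sum_{I:\,I\cap W=J}\lambda_I=\tau^W_J$.

For $t\in I=[h,k]$ and $1\le m\le M$, put $p^I_{t,m}=p^{W,I\cap W}_t$ with $W=W_{t-m}$. By (7), for every $m$,

$$\sum_{I\ni t}\lambda_Ip^I_{t,m}=x_t,\qquad\sum_{I\ni t}\lambda_I\big(p^I_{t,m}\big)^2\le z_t.\tag{8}$$

We omit the superscript when $I$ is fixed. The values $p_{t,m}$ and $p_{t-1,m-1}$ come from the same window, so

$$\begin{aligned}-b\le p_{t,m}-p_{t-1,m-1}&\le a&&(t>h,\ m\ge2),\\ p_{h,m}&\le\sigma&&(h>1,\ m\ge2),\\ p_{k,m}&\le\delta&&(k<T,\ m\le M-1).\end{aligned}\tag{9}$$

**Theorem 1**: For every unit, M-HD is $(1/M)$-tight.

*Proof.* On each run use $q_t=\frac1M\sum_mp_{t,m}\in[0,1]$. By (8), the mean output is $x$. We have

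$$M(q_t-q_{t-1})=\sum_{m=2}^M(p_{t,m}-p_{t-1,m-1})+p_{t,1}-p_{t-1,M}.$$

By (9), $-b-1/M\le q_t-q_{t-1}\le a+1/M$. Likewise, $q_h\le\sigma+1/M$ if $h>1$, and $q_k\le\delta+1/M$ if $k<T$. ∎

With quadratic costs, disagreement between windows also makes the averaged dispatch cheaper. Tapered weights let this saving pay for most of the ramp violation.

**Theorem 2**: Let $\varphi=\pi/(M+1)$. For every unit, M-HD satisfies

$$\Gamma(B,\gamma)\le G_M(r,B,\gamma):=\min\Big\{2rB\tan\varphi,\ \frac{4r^2B^2\tan^2\varphi}{\gamma}\Big\}.$$

The bound remains true if (3) only requires $c_t\ge-B$.

*Proof.* Put $\psi_m=\sqrt{2/(M+1)}\,\sin m\varphi$, so that $\psi_0=\psi_{M+1}=0$. All sums over $m$ run from 1 to $M$. We have $\sum\psi_m^2=1$. The identity $\psi_{m-1}+\psi_{m+1}=2\psi_m\cos\varphi$ gives $\sum\psi_m\psi_{m\pm1}=\cos\varphi$.

*Step 1: averaging.* On a run $I=[h,k]$, define

$$q_t=\sum\psi_m^2\,p_{t,m},\qquad V_t=\sum\psi_m^2(p_{t,m}-q_t)^2,\qquad q^\pm_t=\sum\frac{\psi_m\psi_{m\pm1}}{\cos\varphi}\,p_{t,m}.$$

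Then

$$(q^\pm_t-q_t)\cos\varphi=\sum(\psi_{m\pm1}-\psi_m\cos\varphi)\,\psi_m(p_{t,m}-q_t).$$

Since $\sum(\psi_{m\pm1}-\psi_m\cos\varphi)^2\le\sin^2\varphi$, the Cauchy–Schwarz inequality gives

$$|q^\pm_t-q_t|\le e_t:=\sqrt{V_t}\,\tan\varphi.$$

Averaging (9) gives $-b\le q^-_t-q^+_{t-1}\le a$. It also gives $q^-_h\le\sigma$ if $h>1$, and $q^+_k\le\delta$ if $k<T$. Thus $q$ violates the ramp limits between $t-1$ and $t$ by at most $e_{t-1}+e_t$. It violates the startup and shutdown limits by at most $e_h$ and $e_k$.

*Step 2: repair.* Let $\hat q$ be the pointwise minimum of the following functions of $t\in I$:

- $q_j+a[t-j]^++b[j-t]^+$, for each $j\in I$;
- $\sigma+a(t-h)$, if $h>1$;
- $\delta+b(k-t)$, if $k<T$.

Each function is nonnegative and has increments between $-b$ and $a$. So $\hat q$ is a dispatch, and $0\le\hat q\le q$.

If $\hat q_t<q_t\le1$, the minimum is attained by a function whose base period ($j$, $h$ or $k$) is at distance less than $r$ from $t$. Adding the violations between that period and $t$ gives $q_t-\hat q_t\le2\sum_{|j-t|<r}e_j$. Hence

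$$\sum_t(q_t-\hat q_t)\le4r\sum_te_t.$$

*Step 3: cost.* Since $c_t\ge-B$ and $0\le\hat q\le q$,

$$\sum_t(c_t\hat q_t+\gamma\hat q_t^2)\le\sum_t(c_tq_t+\gamma q_t^2+4rBe_t).$$

By (8), $\sum_I\lambda_Iq^I_t=x_t$ and $\sum_I\lambda_I\big[(q^I_t)^2+V^I_t\big]\le z_t$. The mean of $g$ over the random schedule equals its value at the given point. So the mean cost of the repaired feasible point exceeds the relaxed cost by at most

$$\sum_t\sum_{I\ni t}\lambda_I\Big(4rB\tan\varphi\,\sqrt{V^I_t}-\gamma V^I_t\Big).$$

Each bracket is at most $2rB\tan\varphi$, because $V^I_t\le1/4$. Completing the square bounds it by $4r^2B^2\tan^2\varphi/\gamma$. Finally, $\sum_{I\ni t}\lambda_I=u_t\le1$. ∎

**Corollary 1**: Let $Z_M$ be the relaxation value of the system when every unit uses M-HD. Let $Z_{\rm LR}$ be the Lagrangian bound at any energy prices $\pi_t$ and nonnegative reserve prices, with every unit solved exactly. Then

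$$Z_M\ge Z_{\rm LR}-T\sum_{i=1}^NG_M(r_i,B_i,\gamma_i),\qquad B_i=\max_t\big[(\overline P_i-\underline P_i)\pi_t-\beta_i\big]^+.$$

*Proof.* Price out (1) in the relaxation, which cannot increase its value. The problem separates by units. Apply Theorem 2 to each. ∎

At optimal prices, $Z_{\rm LR}$ is the bound given by the full single-unit hulls.

### D. MILP form

For linear costs, the auxiliary variables in (7) can be removed. Call $c\in\{0,\pm1\}^W$ *alternating* if its nonzero entries alternate in sign. Let ${\rm UB}^W_J(c)=\max\{\sum_{t\in J}c_tp_t:p\in\mathcal P^W_J\}$. The next proof is the level-set argument from polymatroid theory [20].

**Lemma 2**: Given $\tau^W\ge0$, constraint (7) without $z$ is equivalent to

$$\sum_{t\in W}c_tx_t\le\sum_J\tau^W_J\,{\rm UB}^W_J(c)\qquad\text{for all alternating }c.\tag{10}$$

Hence M-HD has a linear form with $O(2^M)$ rows per period, where the constant is absolute.

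*Proof.* By separation, (7) is equivalent to (10) for all real $c$. Given a real $c$, let $C_t=\sum_{j\le t}c_j$, with the empty sum equal to 0. For $\theta\in\mathbb R$, put

$$c^\theta_t=\mathbf 1[C_t>\theta]-\mathbf 1[C_{t-1}>\theta].$$

Each $c^\theta$ is alternating, and $c=\int c^\theta d\theta$. If $c^\theta$ has a nonzero sum over an interval, then the sum of $c$ over that interval has the same strict sign.

Tight constraints of $\mathcal P^W_J$ fix coordinates or consecutive differences. So every edge is parallel to the indicator vector of an interval. A vertex maximizing $c$ therefore has no improving edge for $c^\theta$, and maximizes $c^\theta$ too. Thus ${\rm UB}^W_J(c)=\int{\rm UB}^W_J(c^\theta)\,d\theta$. Integrating (10) over $\theta$ gives the inequality for $c$.

There are fewer than $2T$ windows, each with fewer than $2^{M+1}$ alternating vectors. ∎

*Remark 1*: Inequalities (10) follow the recipe of [1], and Lemma 2 supplies a sufficient list of left-hand sides for it. For $M=3$ the list adds $\pm(x_{t-1}-x_t+x_{t+1})$, an expression that appears in [5]. If $M\le L+1$, then (6) puts the whole model in the classical three-binary space.

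## IV. LOWER BOUNDS AND ANALYSIS

### A. A family of hard fractional points

Suppose two equally likely runs have different outputs while their mean moves at full ramp speed. Both must then move at full speed, so their difference cannot shrink. If the mean later reaches zero, the point is infeasible. A single period of slack anywhere along the way removes the contradiction.

**Lemma 3**: Let $a,b<1/3$. There are $C,D_0>0$, depending only on the unit, with the following property. For every $K\ge2$ there is a block of $T_0\le CK$ periods containing two runs $I,I'$ of length at least $L$. They have different starts and a common end, with at least $\ell$ offline periods before them and one after them.

For each $0<D\le D_0$ there is an affine map $X:[0,1]^K\to\{(x,z)\}$ on this block such that:

1) Coordinate $\xi_j$ affects only one period $t_j$, and these periods are distinct.

2) If some $\xi_j=1/2$, then $X(\xi)$ is the average of a feasible point using $I$ and one using $I'$.

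3) If $\xi$ is binary and $x(\xi)$ is the average of dispatches of $I$ and $I'$ with limits raised by $\varepsilon$, then $\varepsilon\ge D/T_0$.

4) If $\xi$ is binary and $0\le\gamma\le B/4$, there are $|c_t|\le B$ for which the cost $\sum(c_tx_t+\gamma z_t)$ of $X(\xi)$ is at most the average optimal dispatch cost of $I$ and $I'$, minus $BD/4-\gamma D^2T_0$.

*Proof.* Reversing time exchanges $(a,\sigma)$ with $(b,\delta)$. We give the construction for $b\le a$; for $b>a$, the statement and construction are read in reversed time. Put $D_0=\min\{b,\ 1-3a,\ a-b\}$, omitting the last term if $a=b$.

*The walk.* Build a sequence $w$ backward in time from the level 0. At each step, subtract $a$ if the result is at least $D_0$, and otherwise add $b$.

All levels produced lie in the real interval $[D_0,D_0+a+b)$. A level produced by a subtraction is at most $a$. Indeed, for $a>b$ it is below $D_0+b\le a$, and for $a=b$ the levels alternate between $b$ and $2b$. Each subtraction is therefore followed by an addition. In forward time it gives a *valley*, entered by a step $-b$ and left by a step $+a$.

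Stop at the $(K+1)$st subtraction, and call the period it produces period 2. Let $n$ be the final period, so that $w_n=0$. At most $\lceil a/b\rceil+1$ additions occur in a row, so $n=O(K)$. Let $t_1,\dots,t_K$ be the other valleys. They are nonadjacent and lie in $[4,n-2]$. Set

$$w_1=w_2+b,\qquad w_0=w_2+2b,\qquad w_t=[w_0+at]^+\ \ (t<0),\qquad w_t=0\ \ (t>n).$$

Given $\xi$, raise $w_{t_j}$ by $\xi_j(a+b)$, and continue to write $w$ for the result. All steps remain between $-b$ and $a$. Also $D_0\le w_t\le3a\le1-D_0$ for $0\le t<n$. If $\xi$ is binary, every step from period 0 to period $n$ equals $a$ or $-b$, and the last equals $-b$.

*The point.* With $\rho=\max(L,r)$, take $I=[-\rho,n+\rho]$ and $I'=[1,n+\rho]$. Add the offline periods to form the block. Define $p$ on $I$ and $p'$ on $I'$ by

$$p_t=\begin{cases}[w_0+D+at]^+&t<0,\\ w_t+D&0\le t<n,\\0&t\ge n,\end{cases}\qquad p'_t=\begin{cases}\min(\sigma,w_1-D)&t=1,\\ w_t-D&2\le t<n,\\0&t\ge n.\end{cases}$$

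Both satisfy all limits except possibly at the step into period $n$. For the first step of $p'$, this uses $w_2\le a$.

For binary $\xi$, define $X(\xi)$ by $x_t=(p_t+p'_t)/2$ and $z_t=(p_t^2+p_t'^2)/2$. Only period $t_j$ depends on $\xi_j$, and it depends on no other coordinate. So $X$ extends to an affine map, which proves 1). For $2\le t<n$ and all $\xi$, convexity gives $x_t=w_t$ and $z_t\ge w_t^2+D^2$.

*Proof of 2).* If $\xi_j=1/2$, the step of $w$ into $t_j$ is $(a-b)/2$. Replace both $p$ and $p'$ by $w$ from $t_j$ onward. Their steps into $t_j$ become $(a-b)/2\mp D$, which are feasible because $D\le b\le a$. The new dispatches have mean $x$ and mean square at most $z$.

*Proof of 3).* Let $q,q'$ be such dispatches. Only $I$ is online in period 0, so $q_0=w_0+D$.

At a downward step of $w$, the ramp limit of $q$ lets $q-w$ fall by at most $\varepsilon$. Upward steps occur only where $q+q'=2w$ at both ends. There the ramp limit of $q'$ gives the same conclusion. Hence $q_n\ge D-n\varepsilon$. But $x_n=0$ forces $q_n=0$.

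*Proof of 4).* Let $S\subseteq[3,n-1]$ be the set of $t\in[1,n]$ with $w_t-w_{t-1}=a$. The linear form

$$\Lambda(q)=q_0-q_n+\sum_{t\in S}(q_t-q_{t-1})=\sum_{t\in[1,n]\setminus S}(q_{t-1}-q_t)$$

has coefficients in $\{0,\pm1\}$. Define $c$ by $c\cdot q=-\frac B2\Lambda(q)-2\gamma\,w\cdot q$. Then $|c_t|\le B$. Up to a constant depending on the run, a dispatch $q$ costs

$$-\tfrac B2\Lambda(q)+\gamma\sum_{t\in\text{run}}(q_t-w_t)^2.$$

On $I$, the dispatch $w$ minimizes both terms, by the second expression for $\Lambda$. On $I'$, let $w'$ equal $w$ except that $w'_1=\min(\sigma,w_1)$. This is a dispatch because $w_2\le a$. It minimizes both terms, by the first expression for $\Lambda$ with $q_0=0$.

Now $\Lambda(p)=\Lambda(w)+D$ and $\Lambda(p')=\Lambda(w')$. Passing from $w,w'$ to $p,p'$ raises each squared term by at most $D^2$. Averaging over the two runs proves 4). ∎

### B. Limits of sparse and of compact formulations

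**Theorem 3**: For every unit with $a,b<1/3$ there are $C,\kappa>0$ such that the following hold for all $K\ge2$ and $T\ge CK$.

(a) No $(K-1)$-sparse formulation is $\varepsilon$-tight with $\varepsilon<\kappa/K$. For $0\le\gamma\le B/4$, every such formulation has

$$\Gamma(B,\gamma)\ge\kappa\min\Big\{\frac BK,\ \frac{B^2}{\gamma K^2}\Big\}.$$

(b) No linear formulation with at most $\kappa T2^K/K$ rows is $\varepsilon$-tight with $\varepsilon<\kappa/K$. Every such formulation has $\Gamma(B,0)\ge\kappa B/K$.

*Proof.* By time reversal, assume $b\le a$. Place $\mu=\lfloor T/T_0\rfloor\ge T/(2T_0)$ blocks of Lemma 3 in the horizon, and leave the other periods offline.

One feasible schedule uses $I$ in every block, and another uses $I'$ in every block. Fix $y$ at the average of their state vectors, and use $X(\xi^i)$ in block $i$. By Lemma 3(2) and convexity, this point satisfies every constraint whenever each $\xi^i$ has a coordinate equal to $1/2$. Call block $i$ *bad* if $\xi^i$ is binary.

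*Step 1: the effect of bad blocks.* Suppose the formulation contains such a point with $\mu'\ge1$ bad blocks.

Consider any decomposition of its $(u,s,d)$ into schedules. The zero entries allow only the runs $I$ and $I'$, and the startup entries give each of them probability $1/2$. If the point lies in $\mathcal H(\varepsilon)$, average the dispatches conditionally on each run. Lemma 3(3) gives

$$\varepsilon\ge D/T_0.\tag{11}$$

For the gap, use the coefficients of Lemma 3(4) in bad blocks and $c=0$ elsewhere. Give each permitted startup a cost equal to minus the optimal dispatch cost of its run. Charge $BT$ for every $u_t,s_t,d_t$ that vanishes in both schedules. The integer optimum is then zero. If all blocks are bad, or if $\gamma=0$, we obtain

$$T\,\Gamma(B,\gamma)\ge\mu'\,(BD/4-\gamma D^2T_0).\tag{12}$$

*Step 2: part (a).* Make every block bad. A given constraint misses some period $t_j$ in each block. Changing those coordinates to $1/2$ yields a point that satisfies the constraint, and changes none of the variables in it. So the original point satisfies every constraint.

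Take $D=D_0$ in (11). Take $D=\min\{D_0,B/(8\gamma T_0)\}$ in (12), which gives $\Gamma\ge BD/(16T_0)$. Since $T_0\le CK$, part (a) follows.

*Step 3: part (b).* Let $D=D_0$, and suppose there are $Q\le\mu2^K/8$ rows. We find a point of the formulation with at least $\mu/4$ bad blocks, and with $\xi^i=(\frac12,\dots,\frac12)$ in the others.

On our family, a row takes the form $\sum_{i,j}A_{ij}\xi^i_j\le A_0$. Let $\bar\xi$ be a binary maximizer of the left side, with value $A^*$. Put $\omega_i=\min_j|A_{ij}|$. Moving one minimizing coordinate per block to $1/2$ shows that

$$A_0\ge A^*-\tfrac12\sum_i\omega_i.$$

Any block that is binary and different from $\bar\xi^i$, or that equals $(\frac12,\dots,\frac12)$, lowers the left side by at least $\omega_i$. So the row holds provided that

$$\sum_{i:\ \xi^i=\bar\xi^i}\omega_i\le\tfrac12\sum_i\omega_i.\tag{13}$$

Rows with $\sum_i\omega_i=0$ always hold. Scale each other row so that $\sum_i\omega_i=1$, and regard it as placing weight $\omega_i$ on the pair $(i,\bar\xi^i)$.

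In each block choose the binary vector $\zeta^i$ of least total weight. The chosen pairs carry total weight at most $Q/2^K$. Hence at most $2Q/2^K\le\mu/4$ rows place weight more than $1/2$ on them. Call these rows *heavy*.

Maximize $\sum_iv_i$ over $v\in[0,1]^\mu$, subject to $\sum_{i:\,\bar\xi^i=\zeta^i}\omega_iv_i\le1/2$ for every heavy row. The vector $v\equiv1/2$ is feasible, so the optimum is at least $\mu/2$. An optimal vertex has at most $\mu/4$ fractional coordinates. It therefore has at least $\mu/4$ coordinates equal to 1.

Use $\zeta^i$ in those blocks and $(\frac12,\dots,\frac12)$ in the rest. Every row satisfies (13). Now (11) and (12) give $\varepsilon\ge D_0/T_0$ and $\Gamma(B,0)\ge BD_0/(32T_0)$. ∎

*Remark 2*: The generation limits and ramping inequalities of [1], [4], [6] contain at most two power variables. The families of [5] contain at most three. By Theorem 3(a), all of them together leave a positive worst-case gap per period, however long their windows are.

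**Corollary 2**: Fix a unit with $a,b<1/3$. Suppose a linear description of its hull has $Q$ rows and uses $k$ variables besides $x$ and state variables. Then $(k+1)\log(Q+1)=\Omega(T)$. In particular, polynomial size requires $k=\Omega(T/\log T)$.

*Proof.* We count projected inequalities, as in [21]. Eliminating the $k$ variables produces one row per extreme ray of the projection cone. Such a ray is determined by its support, which has size at most $k+1$. The result is a $0$-tight linear formulation with at most $(Q+1)^{k+1}$ rows. Apply Theorem 3(b) with $K=\lfloor T/C\rfloor$. ∎

### C. Comparison of the upper and lower bounds

Table I combines Theorems 1–3 and Lemma 2. For its second row, take $M=\log_2\nu-O(1)$ and $K=\lceil2\log_2\nu\rceil$. M-HD attains every entry.

TABLE I. BEST POSSIBLE TIGHTNESS FOR A FIXED UNIT WITH $a,b<1/3$ ON LONG HORIZONS

| Restriction | Ramp accuracy $\varepsilon$ | Gap per period |
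|---|---|---|
| Outputs of at most $M$ periods per constraint | $\Theta(1/M)$ | $\Theta\big(\min\{B/M,\ B^2/(\gamma M^2)\}\big)$ for $0\le\gamma\le B/4$ |
| Linear, at most $\nu$ rows per period, $\nu$ large | $\Theta(1/\log\nu)$ | $\Theta(B/\log\nu)$ for $\gamma=0$ |

With $M=\lceil1/\varepsilon\rceil$, M-HD is $\varepsilon$-tight for every unit and has $O(2^{1/\varepsilon})$ rows per period. The constant in this exponent cannot be improved.

**Theorem 4**: For every $\eta>0$ there is a unit such that, for all sufficiently small $\varepsilon>0$ and all $T\ge2/\varepsilon$, every $\varepsilon$-tight linear formulation has at least $T\,2^{(1-\eta)/\varepsilon}$ rows.

The proof is in the Appendix.

## V. CONCLUSION

Locally ideal formulations approach the single-unit hull at a rate independent of the horizon. The rate is $1/M$ for linear costs and $1/M^2$ for strictly convex quadratic costs. For units with $a,b<1/3$, no choice of state variables improves these rates. With one power variable per period, the best gap decreases only as the reciprocal of the logarithm of the number of rows per period. An exact compact model must therefore add variables that depend on the dispatch, as those of [10], [11] do.

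The lower bounds concern worst-case objectives, and typical instances may have much smaller gaps. Matching lower bounds for faster units, and the exact exponent for each individual unit, remain open.

## APPENDIX. PROOF OF THEOREM 4

Fix an even $m\ge4$. Take $r=m^2$, $a=b=1/r$, $\sigma=\delta=1$, $L=2m$ and $\ell=1$. Put $D=1/2-1/m$ and $n=\lfloor D/(m\varepsilon)\rfloor$.

*Commitments.* A block consists of segments $O_j=[jm+1,(j+1)m]$ for $0\le j\le2n$, with one offline period on either side. Its length is at most $2/\varepsilon$ for small $\varepsilon$.

Let $I_j=O_j\cup O_{j+1}$ for $0\le j<2n$. Grouping these runs by $j\bmod3$ gives three feasible schedules. Fix $y$ at the average of their state vectors.

*Outputs.* Consider walks with $w_0=1/2$ and steps $\pm1/r$ that return to $1/2$ at the end of every segment. Require the step into $O_j$ to be upward for even $j$ and downward for odd $j$. Then $|w_t-1/2|\le1/m$. The number of walks is

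$$\Big(\tfrac12\tbinom m{m/2}\Big)^{2n+1}\ge\Big(\frac{2^m}{2m+2}\Big)^{2n+1}.$$

Define $x^w$ by $3x^w_t=w_t+D$ on $O_0\cup O_{2n}$, and $3x^w_t=2w_t$ on the other segments.

*Each $x^w$ is outside $\mathcal H(\varepsilon)$.* Suppose otherwise. The minimum up time inequalities in (2) are all tight at $y$. So every run in a decomposition has length exactly $L$. The startup variables then show that the runs are the $I_j$, each with probability $1/3$.

Concatenate the conditional mean dispatches of the even runs into $p$, and those of the odd runs into $p'$. Put

$$\theta_t=p_t-w_t\quad(t\le2nm),\qquad\theta_t=w_t-p'_t\quad(t>m).$$

The two definitions agree where both apply. We have $\theta_m=D$ and $\theta_{2nm+1}=-D$.

Between these two periods, every downward step lies within one even run, and every upward step lies within one odd run. The ramp limit of that run gives $\theta_t\ge\theta_{t-1}-\varepsilon$. Hence

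$$2D\le(2nm-m+1)\varepsilon<2D,$$

a contradiction.

*Midpoints are feasible.* Let $w,w'$ differ in at least $r+2m+1$ steps. Their average $\bar w$ has a zero step into at least $r$ periods of $[m+2,2nm]$. Let $\theta$ start at $D$, fall by $2D/r\le1/r$ at $r$ of these steps, and stay constant otherwise.

Dispatch the even runs by $\bar w+\theta$ and the odd runs by $\bar w-\theta$. These dispatches satisfy the original limits and have mean output $(x^w+x^{w'})/2$. So this midpoint, together with $y$, satisfies every valid row.

*Counting.* Greedily select walks at pairwise Hamming distance at least $r+2m+1$ in their step sequences. Each choice excludes at most $((2n+1)m+1)^{r+2m}$ walks. The number $H$ selected therefore satisfies

$$\log_2H\ge\Big(1-\frac2m\Big)\Big(1-\frac{\log_2(2m+2)}m\Big)\frac1\varepsilon-O_m\Big(\log\frac1\varepsilon\Big).$$

Repeat the block and its three schedules $\mu=\lfloor\varepsilon T/2\rfloor\ge\varepsilon T/4$ times. Reserve two selected walks, and let $x^\circ$ be the midpoint of their outputs. For each block and each remaining walk $w$, use $x^w$ in that block and $x^\circ$ in the others.

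These $\mu(H-2)$ points all lie outside $\mathcal H(\varepsilon)$. The midpoint of any two satisfies every valid row. For points from different blocks, this holds because $(x^w+x^\circ)/2$ is an average of two feasible midpoints.

No row can therefore cut off two of the points, and at least $\mu(H-2)$ rows are needed. Choosing $m$ large and then $\varepsilon$ small proves the theorem. ∎
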